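# Limit Sets of Misspecified Beliefs: A Short Proof of the Bohren–Hauser Characterization

Claude

*Autonomous unpublished manuscript*

Bohren and Hauser characterize when two types of misspecified social learners learn the true state, learn the wrong state, disagree forever, or never settle. This paper gives a short, self-contained proof of their theorem by studying the limit points of a single belief path. The hypotheses are their four assumptions and two conditions that their proof uses but their statement omits: the extreme actions occur with probability bounded away from zero, and drifts at certainty are nonzero. Examples show that the theorem is false if either condition is dropped. The proof extends to any finite number of types, except that almost sure convergence is then proved under a stronger acyclicity condition. A three-type example shows that the original condition does not suffice.

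KEYWORDS: Social learning, model misspecification, limit sets

## 1 Introduction

People who watch the same choices need not draw the same lesson from them. One diner reads a queue outside a restaurant as many independent recommendations, while another suspects that most of the queue is imitation. Each then makes a choice that later diners observe. The beliefs of each kind of observer therefore shape the evidence available to the other.

Theorem 1 of Bohren and Hauser (2018), henceforth BH, shows that the long-run outcomes of this feedback can be read from finitely many calculations. With two types who learn from the history, beliefs live in a square, and the calculations take place at its corners. The hard part of the theorem is global. One must show that behavior at the corners controls paths that may wander anywhere in the square.

This paper handles that step through the *limit set* of the path. Two facts hold almost surely. First, the limit set is closed under steering. If it contains a point inside a side of the square, it contains both ends of that side. If it contains an interior point, it contains both agreement corners and every maximally accessible corner. Second, if the path approaches a corner infinitely often without converging to it, the limit set contains a non-corner point that agrees with that corner in every stable coordinate.

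The global part of the theorem then follows from a walk around the square. The same walk excludes mixed learning and proves almost sure convergence. The whole proof has four short lemmas, one of which derives the required properties from the primitives. BH's proof has twelve lemmas and uses auxiliary comparison processes, a stability theorem of Smith and Sørensen (2000), and a separate case analysis for mixed learning. None of these is needed here.

I prove every conclusion of BH's two-type theorem under the hypotheses that their proof uses. Two of these, Conditions P and G below, are missing from their printed statement, which is false without either one. BH also assert the theorem for more than two types. I prove all of that extension except its last claim, which fails for three types, and give a corrected version of that claim.

**Related Literature.** Numbering and comparisons refer to the July 2018 version of BH. The journal version is Bohren and Hauser (2021), and I make no claim that the examples here apply to its formulation. The idea of moving beliefs with extreme observations, and separating them with a repeated block of such observations, is BH's. So is the graph used for more than two types.

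The local estimate is the classical exponential supermartingale bound (see Hajek 1982). Frick, Iijima, and Ishii (2023) use this device in misspecified learning, in the form of a power of the likelihood ratio. It shortens the local step, but I know of no earlier simplification of the global one. Esponda, Pouzo, and Yamamoto (2021) and Dai, Chen, and Qian (2026) study global dynamics for a single decision maker.

The second fact above is a stochastic analogue of the Butler–McGehee lemma in population dynamics (Freedman and Waltman 1984). Its combination with acyclicity follows Butler, Freedman, and Waltman (1986) and Hofbauer and Schreiber (2022). No result from these papers is invoked.

Sections 2 and 3 describe the model and the belief process. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The Appendix contains the proofs.

## 2 The Framework

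The model is that of BH.

**States and Actions.** The state is $\omega\in\{L,R\}$, with a common interior prior. Agents $t=0,1,\dots$ each choose once from $\{a_1,\dots,a_M\}$.

**Signals and Histories.** Each agent sees a private signal $s$ with law $F^\omega$, and all earlier actions and public signals. A public signal $\sigma$ follows each action. It takes finitely many values, with probabilities $g^\omega(\sigma)>0$. Signals are independent given the state, and are ordered by their true likelihood ratio of $L$ to $R$. The laws $F^L$ and $F^R$ are mutually absolutely continuous.

**Types.** Agents' types are drawn independently from a distribution $\pi$ on a finite set. Type $\theta_i$ has a utility function $u_i(a,\omega)$ and subjective distributions $\hat\pi_i$, $\hat F_i^\omega$ and $\hat g_i^\omega>0$. No type regards a possible set of signals as impossible, so $F^\omega\ll\hat F_i^\omega$. No type regards a signal as conclusive, so $f_i=d\hat F_i^L/d\hat F_i^R$ takes values in $(0,\infty)$.

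Types $\theta_1,\dots,\theta_k$, with $k\ge2$, are *sociable*. They learn from the history, and so regard at least one of the two signals as informative. The other types ignore the history. *Autarkic* types use their private signal, and *noise* types use nothing.

**Assumption 1** (Aligned Subjective Signals). Each of $f_i$ and $\hat g_i^L/\hat g_i^R$ is strictly increasing or identically one.

**Assumption 2** (Aligned Preferences). Along each type's undominated actions, $u_i(a_m,L)$ increases with $m$, and hence $u_i(a_m,R)$ decreases.

**Assumption 3** (Adequate Information). Either (i) the public signal is informative and every sociable type thinks so, or (ii) some autarkic type plays each of $a_1$ and $a_M$ with positive probability, and has positive mass under $\pi,\hat\pi_1,\dots,\hat\pi_k$.

**Assumption 4** (Consistent Information). For each action and each $i\le k$, some autarkic or noise type with positive mass under $\hat\pi_i$ plays that action with positive probability.

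## 3 Action Choices and Beliefs

**The Decision Rule.** Let $x_j$ be the log odds of $L$ that type $\theta_j$ infers from the history. For $j>k$ it equals the prior log odds. After signal $s$, the type chooses the action $\alpha_j(x_j,s)$ that is optimal at odds $e^{x_j}f_j(s)$, breaking ties downward. By Assumption 2, this action is a nondecreasing step function of the odds.

**The Likelihood Ratio.** At $x=(x_1,\dots,x_k)$, the observation $o=(a,\sigma)$ has true probability

$$\psi(o\mid\omega,x)=g^\omega(\sigma)\sum_j\pi(\theta_j)\,F^\omega\{s:\alpha_j(x_j,s)=a\}.\tag{1}$$

Define $\hat\psi_i$ in the same way from $\hat g_i^\omega,\hat\pi_i,\hat F_i^\omega$. The sociable types' log odds form a Markov chain on $\mathbb R^k$:

$$X_{t+1}=X_t+\ell(o_t,X_t),\qquad \ell_i(o,x)=\log\frac{\hat\psi_i(o\mid L,x)}{\hat\psi_i(o\mid R,x)}.$$

The initial value $X_0\in\mathbb R^k$ may be arbitrary. Fix the true state $\omega=R$. The drift is

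$$\gamma(x)=\sum_o\psi(o\mid R,x)\,\ell(o,x).$$

The proofs are identical in state $L$, where the labels "correct" and "incorrect" are exchanged.

The two observations $o^+=(a_M,\max\sigma)$ and $o^-=(a_1,\min\sigma)$ are called *pushes*.

## 4 Asymptotic Learning

### 4.1 Learning Outcomes

Limits are taken in the compact cube $[-\infty,\infty]^k$, whose *corners* are the points of $\{-\infty,+\infty\}^k$. The two *agreement* corners are $c^R=(-\infty,\dots,-\infty)$ and $c^L=(+\infty,\dots,+\infty)$. The others are *disagreement* corners.

Learning is *correct* if $X_t\to c^R$ and *incorrect* if $X_t\to c^L$. Types *disagree* if $X_t$ converges to a disagreement corner. Learning is *cyclical* for $\theta_i$ if $X_{i,t}$ has no limit. It is *mixed* if it is cyclical for some sociable types but not all.

### 4.2 The Characterization

**Stability.** The functions $\psi$, $\ell$ and $\gamma$ extend continuously to the corners (Lemma 1). At a corner $c$, the set of *stable coordinates* is

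$$S(c)=\{i:\operatorname{sign}(c_i)\,\gamma_i(c)>0\}.$$

Let $\Lambda$ be the set of corners at which all coordinates are stable.

**Mixed Learning.** Let $k=2$. A side of the square, along which coordinate $j$ varies, belongs to $\Lambda_M$ if $j$ is stable at neither endpoint. The sets $\Lambda$ and $\Lambda_M$ are those in BH's equations (9) and (10).

**Accessibility.** Write $\theta_l\succ_c\theta_i$ if $\ell_l(o,c)\ge\ell_i(o,c)$ for both pushes, strictly for at least one. A disagreement corner $c'$ *follows* a corner $c$ if they differ in exactly one coordinate and

$$\theta_l\succ_c\theta_i\quad\text{whenever } c'_l=+\infty\text{ and }c'_i=-\infty.$$

It is *maximally accessible* if a chain of such steps leads to it from an agreement corner. For $k=2$ this is BH's Definition 6. For $k>2$ it is implied by their Definition 6′.

**Two Implicit Conditions.**

**Condition P** (Pushes Occur). The true probabilities of $a_1$ and $a_M$ are bounded away from zero, uniformly in $x$.

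**Condition G** (Genericity). $\gamma_i(c)\ne0$ for every $i\le k$ and every corner $c$.

Condition P is automatic under Assumption 3(ii). In proving their Lemma 4, BH infer from Assumption 4 that the extreme actions occur. This treats the types in that assumption as truly present, which gives Condition P. Condition G enters after their Lemma 3, where they identify $\Lambda$ with the locally stable set "generically."

**Learning Results.**

**Theorem 1** (Bohren and Hauser). *Let $k=2$, and suppose that Assumptions 1–4 and Conditions P and G hold.*

1. **Agreement.** *Correct learning has positive probability if and only if $c^R\in\Lambda$. Incorrect learning has positive probability if and only if $c^L\in\Lambda$.*
2. **Disagreement.** *Every maximally accessible corner in $\Lambda$ is the limit with positive probability. If $\Lambda$ has no disagreement corner, disagreement has probability zero.*
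3. **Cyclical Learning.** *Almost surely:*
   - *(a) if $\Lambda$ is empty, learning is cyclical for at least one sociable type;*
   - *(b) if $\Lambda$ and $\Lambda_M$ are empty, it is cyclical for every sociable type;*
   - *(c) if $\Lambda_M$ is empty and $\Lambda$ contains an agreement corner or a maximally accessible corner, it is cyclical for no sociable type.*

Condition G is used only to exclude limits outside $\Lambda$. The sufficient conditions for positive probability, and part 3(c), hold without it.

### 4.3 More Than Two Sociable Types

Define a directed graph $\mathcal G$ on the corners. There is an arrow from $c$ to $c'\ne c$ if the coordinates in which they differ lie outside $S(c)$ and all have the same sign at $c$. A *mixed face* is obtained by fixing some, but not all, coordinates at infinite values. Following BH's equation (24), let $\Lambda_M$ be the set of mixed faces that contain a cycle of $\mathcal G$. For $k=2$ this agrees with the definition above.

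**Theorem 2.** *Let $k\ge2$, and suppose that Assumptions 1–4 and Conditions P and G hold. Then parts 1, 2, 3(a) and 3(b) of Theorem 1 hold. Moreover, almost surely, either $X_t$ converges to a corner in $\Lambda$ or its limit points include all vertices of a cycle of $\mathcal G$. In particular, beliefs converge almost surely if $\mathcal G$ has no cycle.*

## 5 Examples

### 5.1 Actions That Are Only Believed to Occur

There are two actions and a uniform prior. The private signal has log likelihood ratio $\pm2$, and the public signal has log likelihood ratio $\pm1$. The population consists of two sociable types in equal shares. Both read signals correctly and choose $a_2$ exactly when their posterior log odds exceed $-3$. Both believe that all others are autarkic and follow their private signals.

**Proposition 1.** *Assumptions 1–4 and Condition G hold, and $c^R\in\Lambda$. Correct learning has probability zero.*

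### 5.2 Zero Drift at Certainty

This example places the model of Bohren (2016) at a threshold. There are two actions, a uniform prior and no public information. Agents choose $a_2$ when their posterior log odds are positive.

Autarkic and sociable types correctly perceive the private log likelihood ratio $\xi$. In both states $\Pr(|\xi|>y)=(y_0/y)^{1/2}$ for $y\ge y_0$. Given $|\xi|$, the sign of $\xi$ indicates the true state with probability $1/(1+e^{-|\xi|})$. Choose $y_0$ so that the sign is right with probability $3/4$.

Two identically behaving sociable types believe that half of the agents are autarkic and that the rest are like themselves. The true autarkic share is $\beta$.

**Proposition 2.** *For some $\beta\in(0,1)$, Assumptions 1–4 and Condition P hold, $c^R\notin\Lambda$, and correct learning has positive probability.*

### 5.3 A Cycle Through Three Types

This example is modeled on the cyclic competition of May and Leonard (1975). There are eight actions, no public information, and prior log odds $1/2$. The private signal is binary and is wrong with probability $\varepsilon$. Autarkic and sociable types believe that its log likelihood ratio is $\pm1$.

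Each type uses a pair of actions. The lower pays one in state $R$, the higher pays one in state $L$, and each pays zero otherwise. Any other action $a_m$ pays that type $-m$. An autarkic type with pair $(a_1,a_8)$ has share $\varepsilon$. Three sociable types share the rest equally, and $\theta_j$ uses $(b_j^-,b_j^+)=(a_{j+1},a_{j+4})$.

Each sociable type believes that all others are autarkic. It believes that the pairs in use are $(a_1,a_8)$ and, for each middle action $b$, exactly one of $(a_1,b)$ and $(b,a_8)$. Its update after $b$ is $+1$ in the first case and $-1$ in the second. Choose these beliefs so that $\theta_i$ updates by $\pm H_{ij}$ after $b_j^\pm$, where

$$H=\begin{pmatrix}1&-1&1\\1&1&-1\\-1&1&1\end{pmatrix}.$$

**Proposition 3.** *For small $\varepsilon>0$, Assumptions 1–4 and Conditions P and G hold, $\Lambda=\{c^R,c^L\}$, and $\Lambda_M$ is empty. With positive probability, learning is cyclical for all three sociable types.*

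Thus part 3(c) does not extend to $k=3$ as asserted in BH's footnote 24 and Lemma 7′. If the whole cube is also counted as a mixed face, the assertion becomes true by Theorem 2.

## 6 Conclusion

Under Conditions P and G, the Bohren–Hauser characterization follows from a drift bound and two closure properties of the limit set. With two types, these properties reduce the global analysis to a walk around a square. With more types, they show that a nonconvergent path accumulates on a cycle of corners, which need not lie in any mixed face.

## References

Bohren, J. A. (2016): "Informational Herding with Model Misspecification," *Journal of Economic Theory*, 163, 222–247.

Bohren, J. A. and D. N. Hauser (2018): "Social Learning with Model Misspecification: A Framework and a Robustness Result," PIER Working Paper 18-017, July version.

——— (2021): "Learning with Heterogeneous Misspecified Models: Characterization and Robustness," *Econometrica*, 89, 3025–3077.

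Butler, G., H. I. Freedman, and P. Waltman (1986): "Uniformly Persistent Systems," *Proceedings of the American Mathematical Society*, 96, 425–430.

Dai, X., D. Chen, and Y. Qian (2026): "Dynamic Decision-Making under Model Misspecification: A Stochastic Stability Approach," arXiv:2602.17086.

Durrett, R. (2019): *Probability: Theory and Examples*, 5th ed., Cambridge University Press.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, 195, 105260.

Freedman, H. I. and P. Waltman (1984): "Persistence in Models of Three Interacting Predator-Prey Populations," *Mathematical Biosciences*, 68, 213–231.

Frick, M., R. Iijima, and Y. Ishii (2023): "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90, 781–814.

Hajek, B. (1982): "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Advances in Applied Probability*, 14, 502–525.

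Hofbauer, J. and S. J. Schreiber (2022): "Permanence via Invasion Graphs: Incorporating Community Assembly into Modern Coexistence Theory," arXiv:2204.03773.

Lamperti, J. (1960): "Criteria for the Recurrence or Transience of Stochastic Process. I," *Journal of Mathematical Analysis and Applications*, 1, 314–330.

May, R. M. and W. J. Leonard (1975): "Nonlinear Aspects of Competition Between Three Species," *SIAM Journal on Applied Mathematics*, 29, 243–253.

Smith, L. and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

## A Appendix: Proofs

Let $\mathcal F_t$ be generated by the observations before date $t$. Besides the Borel–Cantelli lemma and the strong Markov property, the proofs use three textbook facts (Durrett 2019, Chapter 4).

- *Lévy's zero–one law:* $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely, for $E\in\mathcal F_\infty$.
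- *The maximal inequality:* a nonnegative supermartingale that starts at $w$ ever reaches $[w',\infty)$ with probability at most $w/w'$.
- *The strong law:* a martingale $W_t$ with bounded increments satisfies $W_t/t\to0$ almost surely.

### A.1 Proof of Theorem 1

#### A.1.1 Statement of Lemmas

The lemmas hold for every $k\ge2$ under Assumptions 1–4 and Condition P.

Let $\mathcal L$ be the set of limit points of $(X_t)$ in the cube. It is nonempty by compactness. Relative to a corner $c$, the *depth* of coordinate $i$ of $x$ is $\operatorname{sign}(c_i)\,x_i$. Let $U_N(c)$ be the set of points at which all depths exceed $N$.

For $z$ in the cube, let $z^+$ be the corner obtained by replacing all finite coordinates with $+\infty$. Define $z^-$ likewise with $-\infty$. Write $z\rightsquigarrow c$ if, for every $N$, there are a neighborhood $A$ of $z$ and an integer $n$ such that each $x\in A\cap\mathbb R^k$ can be moved into $U_N(c)$ by at most $n$ pushes.

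**Lemma 1** (Regularity). *There are $B,\delta,p>0$ such that, for all $i$, $o$ and $x\in\mathbb R^k$,*

$$|\ell_i(o,x)|\le B,\qquad \pm\ell_i(o^\pm,x)\ge\delta,\qquad \psi(o^\pm\mid R,x)\ge p.$$

*The functions $\psi$ and $\ell$ have limits at every corner.*

**Lemma 2** (Steering).

- *(a) Every $z$ satisfies $z\rightsquigarrow z^+$ and $z\rightsquigarrow z^-$.*
- *(b) If $z\in\mathbb R^k$, then $z\rightsquigarrow c$ for every agreement or maximally accessible corner $c$.*
- *(c) Almost surely, whenever $z\in\mathcal L$ and $z\rightsquigarrow c$, also $c\in\mathcal L$.*

**Lemma 3** (Drift). *Let $Y_t$ be adapted, with increments bounded in absolute value by $B$, and let $T$ be a stopping time. Suppose that $E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge2\eta>0$ on $\{t<T\}$, and put $q=\eta/(B+\eta)^2$. For each $r>0$, with probability at least $1-e^{-qr}$,*

$$Y_t>Y_0-r+\eta t\quad\text{for all finite }t\le T.$$

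**Lemma 4** (Corners). *Fix a corner $c$.*

- *(a) If $c\in\Lambda$, then $\Pr(X_t\to c)>0$ from every starting point in some $U_N(c)$.*
- *(b) Under Condition G, if $c\notin\Lambda$, then $\Pr(X_t\to c)=0$.*
- *(c) Almost surely, if $c\in\mathcal L$ and $X_t\not\to c$, then $\mathcal L$ contains a point obtained from $c$ by making a nonempty set of coordinates outside $S(c)$ finite. In particular, $c\notin\Lambda$.*

**Proof of Theorem 1.**

*Step 1: Limits that occur.* Let $c\in\Lambda$ be an agreement or maximally accessible corner. By Lemma 2(b), finitely many pushes take $X_0$ into the neighborhood in Lemma 4(a). Hence $\Pr(X_t\to c)>0$.

From now on, discard the null sets in Lemmas 2(c), 4(b) and 4(c).

*Step 2: Limits that do not occur.* If $X_t\to z$, then $z^+\in\mathcal L=\{z\}$ by Lemma 2, so $z$ is a corner. By Lemma 4(b), $z\in\Lambda$. Together with Step 1, this proves parts 1, 2 and 3(a).

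*Step 3: Paths without a limit.* Suppose that $\Lambda_M$ is empty and $X_t$ does not converge. I claim that $\mathcal L$ contains both agreement corners and every maximally accessible corner.

If $\mathcal L$ meets $\mathbb R^2$, the claim follows from Lemma 2(b) and (c). Otherwise $\mathcal L$ lies in the boundary of the square. By Lemma 2 it contains a corner $c$. By Lemma 4(c), it contains a point inside a side at $c$, along which some coordinate $j\notin S(c)$ varies. By Lemma 2, it contains the other endpoint $c'$ of that side.

Since $\Lambda_M$ is empty, $j\in S(c')$. The same argument applied at $c'$ must therefore use the other side at $c'$. The walk never turns back, so $\mathcal L$ contains all four corners. This proves the claim.

Since $c^R,c^L\in\mathcal L$, neither coordinate converges. With part 3(a), this gives 3(b). Under the hypothesis of 3(c), the claim puts a corner of $\Lambda$ in $\mathcal L$, contrary to Lemma 4(c). So in that case $X_t$ converges almost surely. □

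#### A.1.2 Proofs of Lemmas 1–4

**Proof of Lemma 1 (Regularity).** The behavior of autarkic and noise types does not depend on $x$. Assumption 4 therefore bounds each $\hat\psi_i$ away from zero, which bounds $\ell$. For each $s$, the action $\alpha_j(x_j,s)$ is eventually constant as $x_j\to+\infty$, and also as $x_j\to-\infty$. Bounded convergence in (1) and its subjective versions gives the limits at the corners. Condition P gives $p$.

It remains to find $\delta$. By symmetry, consider $o^-$, and fix $i\le k$. Each type plays $a_1$ on a lower interval $J$ of private signals. The density $f_i$ is nondecreasing and has mean one under $\hat F_i^R$, so $\hat F_i^L(J)\le\hat F_i^R(J)$. The inequality is strict if $f_i$ is strictly increasing and $0<\hat F_i^R(J)<1$. Averaging over types shows that $a_1$ contributes at most zero to $\ell_i(o^-,x)$. So does the lowest public signal.

If $\theta_i$ regards the public signal as informative, that signal contributes a negative constant, as required. Otherwise Assumption 3(ii) holds, and $f_i$ is strictly increasing because $\theta_i$ is sociable. The autarkic type in 3(ii) has a fixed interval $J$ with $0<\hat F_i^R(J)<1$. The subjective probability of $a_1$ is then lower in state $L$ than in state $R$ by at least a constant $\kappa>0$. The ratio of the two probabilities is at most $1-\kappa$. □

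**Proof of Lemma 2 (Steering).** (a) Fix $N$. Let the finite coordinates of $z$ lie in $(-C,C)$, and take an integer $n>(N+C)/\delta$. Let $A$ be the neighborhood on which those coordinates lie in $(-C,C)$ and the others have depth greater than $N+nB$. Then $n$ copies of $o^\pm$ move $A\cap\mathbb R^k$ into $U_N(z^\pm)$.

(b) Part (a) covers the agreement corners. By induction, it suffices to show that $z\rightsquigarrow c$ implies $z\rightsquigarrow c'$ when $c'$ follows $c$. Let $j$ be the coordinate in which they differ.

Put $\rho_i=\ell_i(o^+,c)/|\ell_i(o^-,c)|$. The relation $\theta_l\succ_c\theta_i$ implies $\rho_l>\rho_i$. Choose positive integers $m,n$ such that $\rho_i<n/m<\rho_l$ whenever $c'_i=-\infty$ and $c'_l=+\infty$. Then

$$v=m\,\ell(o^+,c)+n\,\ell(o^-,c)$$

has the signs of $c'$. Call $m$ copies of $o^+$ followed by $n$ copies of $o^-$ a *block*. By Lemma 1, the displacement caused by a block tends to $v$ as its starting point tends to $c$. So for some $K,\eta>0$, a block started in $U_K(c)$ moves every coordinate at least $\eta$ toward $c'$.

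Fix $N>0$ and an integer $h>(N+K)/\delta$. Since $z\rightsquigarrow c$, boundedly many pushes take a bounded neighborhood of $z$ into a bounded subset of $U_{K+N+hB}(c)$. Now repeat the block until it ends outside $U_K(c)$. Each block lowers the depth of coordinate $j$ by at least $\eta$ and raises all other depths. So boundedly many blocks are used, after which coordinate $j$ has depth at most $K$. Finally, $h$ pushes in the direction of $c'_j$ end in $U_N(c')$.

(c) In the definition of $\rightsquigarrow$, take $N$ to be an integer and $A$ from a countable base. It then suffices to show, for one choice of $(A,c,N,n)$, that infinitely many visits to $A$ almost surely imply infinitely many visits to $U_N(c)$. Let $E_m$ be the event of a visit to $U_N(c)$ at or after date $m$. Whenever $t\ge m$ and $X_t\in A$, we have $\Pr(E_m\mid\mathcal F_t)\ge p^n$. By Lévy's law, every $E_m$ occurs on almost every path that visits $A$ infinitely often. □

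**Proof of Lemma 3 (Drift).** Let $D=Y_{t+1}-Y_t-\eta$, so that $|qD|\le1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, on $\{t<T\}$ we have

$$E[e^{-qD}\mid\mathcal F_t]\le1-q\eta+q^2(B+\eta)^2=1.$$

Thus $\exp\{-q(Y_t-Y_0-\eta t)\}$, stopped at $T$, is a supermartingale that starts at one. Apply the maximal inequality at level $e^{qr}$. □

**Proof of Lemma 4 (Corners).** By continuity, choose $\eta>0$ and $K_0\ge B$ so that the depth of every stable coordinate has drift at least $2\eta$ on $U_{K_0}(c)$. Take integers $n\ge K\ge K_0$. Start the chain in $U_{2n}(c)$, and let $T$ be its exit time from $U_K(c)$. By Lemma 3, with probability at least $1-ke^{-qn}$,

$$\text{every stable coordinate has depth greater than } n+\eta t\text{ at all finite }t\le T.\tag{2}$$

(a) If all coordinates are stable, (2) forces $T=\infty$ and $X_t\to c$. Take $n$ large enough that $ke^{-qn}<1$.

(b) Apply the strong law to the martingale $X_t-\sum_{u<t}\gamma(X_u)$. It gives $X_t/t\to\gamma(c)$ almost surely on $\{X_t\to c\}$. If that event has positive probability, then $\operatorname{sign}(c_i)\gamma_i(c)\ge0$ for every $i$. Condition G then gives $c\in\Lambda$.

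(c) Return to the original chain. Fix an integer $K\ge K_0$. For $n\ge K$, let $T_n$ be the first exit from $U_K(c)$ after the first visit to $U_{2n}(c)$, with $T_n=\infty$ if there is none. The failure probabilities in (2) are summable in $n$. By the strong Markov property and Borel–Cantelli, almost surely the following holds for all large $n$: if $T_n<\infty$, every stable coordinate of $X_{T_n}$ has depth greater than $n$. Discard the exceptional null set for every $K$.

Suppose that $c\in\mathcal L$ and $X_t\not\to c$. Choose $K$ so that the path is outside $U_K(c)$ infinitely often. Every $T_n$ is then finite, and $T_n\to\infty$ because steps are bounded. Let $z\in\mathcal L$ be a limit point of $(X_{T_n})$. Then $z_i=c_i$ for all $i\in S(c)$.

At each exit, some depth is at most $K$, and all depths exceed $K-B\ge0$. So $z$ has a finite coordinate, and its infinite coordinates agree with $c$. □

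### A.2 Proof of Theorem 2

Steps 1 and 2 above do not use $k=2$. They give parts 1, 2 and 3(a), and show that any limit lies in $\Lambda$.

Suppose that $X_t$ does not converge. By Lemma 2, $\mathcal L$ contains a corner. For any corner $c\in\mathcal L$, let $z$ be the point given by Lemma 4(c). Both $z^+$ and $z^-$ lie in $\mathcal L$, and at least one differs from $c$. The coordinates in which it differs lie outside $S(c)$ and share a sign, so $c$ has an arrow to it. Every corner in $\mathcal L$ thus has an arrow to another corner in $\mathcal L$, and $\mathcal L$ contains a cycle.

If some coordinate converges, that coordinate is constant along the cycle. The cycle then lies in a mixed face, so $\Lambda_M$ is nonempty. With part 3(a), this proves 3(b). □

### A.3 Proofs from Section 5

**Proof of Proposition 1.** Assumptions 1, 2, 3(i) and 4 hold by construction. Actions move both log odds by $\pm2$, and public signals move them by $\pm1$. Everyone plays $a_1$ at $c^R$, so $\gamma_i(c^R)\le-1$. Similarly, $\gamma_i(c^L)\ge1$. At a disagreement corner the actions cancel in expectation, leaving the strictly negative drift of the public signal. Thus Condition G holds and $c^R\in\Lambda$.

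However, everyone plays $a_2$ when log odds are nonnegative. From $X_0=(0,0)$, both coordinates rise by at least one in every period. □

**Proof of Proposition 2.** Assumptions 1, 2, 3(ii) and 4 hold for every $\beta\in(0,1)$, and hence so does Condition P. The two types share one belief $x$, whose drift is

$$\gamma(x)=P\log\frac{Q_L}{Q_R}+(1-P)\log\frac{1-Q_L}{1-Q_R}.$$

Here $P$ is the true probability of $a_2$, and $Q_\omega$ is its subjective probability in state $\omega$. As $x\to-\infty$,

$$P=\tfrac\beta4+O(e^x),\qquad Q_R=\tfrac18+O(e^x),\qquad Q_L=\tfrac38+\tfrac12\Pr(\xi>|x|\mid L).$$

The limiting drift is $\log(5/7)<0$ at $\beta=0$ and $\frac14\log(375/343)>0$ at $\beta=1$. Choose $\beta$ to make it zero, so that $c^R\notin\Lambda$.

At the limit, the derivative of the drift in $Q_L$ is $(P-Q_L)/(Q_L(1-Q_L))<0$. Also $\Pr(\xi>|x|\mid L)\ge\frac12(y_0/|x|)^{1/2}$ for $|x|\ge y_0$. Hence $\gamma(x)\le-C|x|^{-1/2}$ for some $C>0$ and all sufficiently negative $x$.

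Following the method of Lamperti (1960), consider $1/|x|$. By Taylor's theorem, its expected increment is $\gamma(x)/x^2+O(|x|^{-3})$. This is negative on $(-\infty,-K)$ for some $K>B$. Pushes take the belief below $-2K$ with positive probability. From there, the maximal inequality shows that it stays below $-K$ forever with probability at least $1/2$. On that event Lemma 2 excludes finite limit points, so $X_t\to c^R$. □

**Proof of Proposition 3.** Assumptions 1, 2, 3(ii) and 4 hold by construction, and hence so does Condition P. Beliefs stay in $(\mathbb Z+\frac12)^3$. Let $\chi_j=\operatorname{sign}(x_j-1)$. The private signal is low with probability $1-\varepsilon$, and then $\theta_j$ plays $b_j^{\chi_j}$. Therefore

$$\gamma(x)=\tfrac13H\chi+O(\varepsilon)$$

uniformly, including at the corners.

If $\chi$ is constant, then $H\chi=\chi$. Every other sign vector arises from $(1,-1,-1)$ by cyclic shifts and negation, both of which commute with $H$. For $\chi=(1,-1,-1)$ we have $H\chi=(1,1,-3)$. So for small $\varepsilon$, Condition G holds, $\Lambda=\{c^R,c^L\}$, and the only arrows of $\mathcal G$ are

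$$(+,-,-)\to(+,+,-)\to(-,+,-)\to(-,+,+)\to(-,-,+)\to(+,-,+)\to(+,-,-).$$

Every coordinate changes along this cycle, so $\Lambda_M$ is empty.

Let $V^\pm(x)=\sum_i\max\{\pm(x_i-1),0\}$, and let $T$ be the first date at which $V^+$ or $V^-$ vanishes. By convexity, the drift of $V^\pm$ is at least $\pm\sum_{i:\chi_i=\pm1}\gamma_i(x)$. Before $T$, the vector $\chi$ is not constant, so these two bounds are $\frac13+O(\varepsilon)$ and $\frac23+O(\varepsilon)$ in some order. Both exceed $1/4$ for small $\varepsilon$.

An initial run of $n$ actions $b_1^+$ has positive probability and moves beliefs by $n(1,1,-1)$. It makes both $V^+$ and $V^-$ as large as desired. Lemma 3, applied to each from the end of the run, shows that with positive probability neither vanishes again.

On that event, $X_t$ converges to neither corner in $\Lambda$. By Theorem 2, its limit points almost surely include the six corners above, so no coordinate converges. □
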